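\documentclass[11pt]{scrartcl}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\calS}{{\cal S}}
\newcommand{\calW}{{\cal W}}
\newcommand{\calX}{{\cal X}}

\begin{document}
\title{On Exponential Moments of Code Lengths for Individual Sequences:
A Median Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
{\bf Abstract}
\end{center}
We give a simpler proof of Merhav's lower bound on the empirical cumulant
generating function (CGF) of the code lengths that an information lossless
encoder, with at most $s$ states, assigns to $c$ distinct phrases of an
individual sequence. The proof is a single pigeonhole count: more than half of
the phrases receive over $\log_2[(c+s^2)/(4s^2)]$ bits each. These phrases alone
yield the bound, with its original constants, for all $c$ and $s$ and every
positive value of the CGF parameter. No extremal assignment of lengths, and no
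Kraft inequality, is needed. We also give self--contained proofs of the
fixed--to--variable length bound and of the versions of both bounds with side
information at the encoder and the decoder.

\vspace{0.2cm}
\noindent
{\bf Index Terms} Individual sequences, finite--state encoders, exponential
moments, pigeonhole principle, R\'enyi entropy, Lempel--Ziv algorithm.

\section{Introduction}

Ziv and Lempel \cite{ZL78} showed that limits on lossless compression can be
established without any statistical model of the data. If a sequence can be cut
into $c$ distinct phrases, then every information lossless (IL) encoder with a
fixed number of states spends on it at least about $c\log c$ bits, and their
LZ78 algorithm attains this figure to first order. In the probabilistic theory,
meanwhile, Campbell \cite{Campbell65} had proposed to judge a code by the
cumulant generating function (CGF) of its length. This criterion penalizes long
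codewords, and its optimum is governed by the R\'enyi entropy.

Merhav \cite{Merhav16} brought the two lines of work together by studying
empirical CGFs of the code lengths of finite--state (FS) encoders. For blocks of
a fixed size, which is the fixed--to--variable (F--V) case, he obtained a lower
bound in terms of the empirical R\'enyi entropy. His central result,
\cite[Theorem 2]{Merhav16}, concerns distinct phrases, which is the
variable--to--variable (V--V) case. It is the converse that makes $c\log c$ the
right complexity measure under the CGF criterion too.

The proof in \cite{Merhav16} rests on the ideal packing argument of \cite{ZL78}.
One bounds the number of phrases of every code length, replaces the actual
lengths by an extremal assignment, locates the last completely filled length,
sums the cost of that assignment, and finally estimates the integer cutoff. We
know of no later proof of this inequality, but known techniques offer two other
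routes. One is to apply Jensen's inequality to the bound on the total length in
\cite[Theorem 1]{ZL78}, which leaves the packing argument inside the cited
theorem. The other is to sort the phrases by code length and estimate a power
sum of their ranks, as is done for guessing and for one--to--one codes
\cite{Arikan96}, \cite{CV14}, \cite{SV18}. Further work on FS converses includes
Ziv's permutation argument for the ordinary compression ratio \cite{Ziv14} and
Merhav's recent matrix form of the Kraft inequality \cite{Merhav26}.

The purpose of this note is to show that the whole profile of the code lengths
is more than one needs, because their median suffices. There are too few short
bit strings to serve even half of the phrases, and the remaining phrases pay for
the entire bound. The proof uses nothing but the definition of an IL encoder.

The ingredients are classical. Identifying a phrase by its output and its two
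end states is the idea of Ziv and Lempel. Counting the descriptions below one
threshold is the usual incompressibility argument. It appears in source coding
converses, e.g., \cite{KV12}, \cite{Merhav22}, and, closest to the present
setting, in proofs that FS machines cannot compress normal sequences
\cite{BH13}, \cite{ABC17}. Passing from a tail to a moment is Markov's
inequality. Our contribution is the observation that, with a suitable threshold,
this crude count gives Merhav's non--asymptotic inequality with no loss in the
constants.

Section 2 describes the model and then treats the F--V and V--V bounds, which
are numbered as in \cite{Merhav16}. The main proof is in Subsection 2.2 and does
not depend on Subsection 2.1. Section 3 deals with side information, and
Section 4 concludes.

\section{Problem Formulation and Main Results}

Let $x^n=(x_1,\ldots,x_n)$ be a sequence over an alphabet $\calX$ of finite size
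$\alpha\ge 2$. An FS encoder $E$ has a set $\calS$ of at most $s$ states, an
output function $f$, whose values are binary words (possibly empty), and a
next--state function $g$. Starting from $z_1\in\calS$, it operates by
\begin{equation}
y_t=f(z_t,x_t),\qquad z_{t+1}=g(z_t,x_t),\qquad t=1,2,\ldots
\end{equation}
Logarithms are to the base 2, and $\lambda>0$ is arbitrary throughout.

The {\it output} of a segment $x_p^q=(x_p,\ldots,x_q)$ is the concatenated bit
string $y_p\cdots y_q$. Its {\it code length} is the number of bits in this
string, and its {\it label} is the triple
\[
(z_p,\;z_{q+1},\;y_p\cdots y_q).
\]
The encoder is {\it information lossless} if the initial state, the final state
and the output always determine the input string.\footnote{This is the property
invoked in the proof of \cite[Theorem 2]{Merhav16}. The notation introduced
earlier in that paper refers to the whole state sequence, but the theorem would
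be false if the decoder were given that sequence, or even just the length of the
input. To see this, take a binary encoder that is silent during the initial run
of zeros and copies its input from then on. For the parsing $0|00|000|\cdots$,
the left--hand side of (\ref{vv}) below is only $c$.} Thus, for an IL encoder,
\begin{equation}
\label{il}
\mbox{segments that differ as strings have different labels.}
\end{equation}
This is the only property of $E$ that will be used.

\subsection{Fixed--Length Blocks and the Empirical R\'enyi Entropy}

Let $\ell$ divide $n$, and cut $x^n$ into $n/\ell$ consecutive blocks of size
$\ell$. Denote by $B_t$ the code length of the $t$--th block, and by
$\hat{P}(w)$ the fraction of the blocks that are equal to $w\in\calX^\ell$.
Define
\[
\hat{H}_\lambda^\ell(x^n)=\frac{1+\lambda}{\lambda\ell}
\log\sum_{w}\hat{P}(w)^{1/(1+\lambda)},\qquad
\gamma(s,\ell)=\log\left\{s^2\left[1+
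\log\left(1+\frac{\alpha^\ell}{s^2}\right)\right]\right\}.
\]

\begin{theorem}[Merhav]
If $E$ is IL and has at most $s$ states, then
\begin{equation}
\label{fv}
\frac{1}{\lambda\ell}\log\left[\frac{\ell}{n}\sum_{t=1}^{n/\ell}
2^{\lambda B_t}\right]\ge\hat{H}_\lambda^\ell(x^n)-\frac{\gamma(s,\ell)}{\ell}.
\end{equation}
\end{theorem}

As in \cite{Campbell65} and \cite{Merhav16}, the issue is to bound a Kraft sum.
In \cite{Merhav16}, the bound is quoted from \cite[Lemma 2]{ZL78}. Here we sum
length by length, a standard device (see, e.g., \cite[eq.\ (6)]{Merhav26}), and
stop at one threshold. This gives the required constant in a line.

\vspace{0.1cm}
\noindent
{\it Proof.}
Let $\calW$ be the set of strings that occur as blocks. For each $w\in\calW$,
choose an occurrence of least code length, and call this length $L(w)$. By
(\ref{il}), at most $s^22^j$ members of $\calW$ have $L(w)=j$. Write
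$\log(1+\alpha^\ell/s^2)=k+\theta$, with $k$ an integer and $0\le\theta<1$. Each
length $j<k$ contributes at most $s^2$ to the Kraft sum, and each remaining
string contributes at most $2^{-k}$. Since $2^\theta\le 1+\theta$,
\[
\sum_{w\in\calW}2^{-L(w)}\le s^2k+\alpha^\ell2^{-k}\le s^2(k+2^\theta)
\le s^2(1+k+\theta)=2^{\gamma(s,\ell)}.
\]
H\"older's inequality now gives
\begin{align}
\left(\sum_{w\in\calW}\hat{P}(w)^{1/(1+\lambda)}\right)^{1+\lambda}
&\le\left(\sum_{w\in\calW}2^{-L(w)}\right)^{\lambda}
\sum_{w\in\calW}\hat{P}(w)2^{\lambda L(w)}\nonumber\\
&\le 2^{\lambda\gamma(s,\ell)}\cdot\frac{\ell}{n}
\sum_{t=1}^{n/\ell}2^{\lambda B_t},\label{holder}
\end{align}
which is (\ref{fv}) in exponential form. $\Box$

\subsection{Distinct Phrases and the Median Code Length}

We now come to the main result. Let $x^n$ be parsed into $c$ phrases of
arbitrary sizes, and let $L_i$ be the code length of the $i$--th phrase.

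\begin{theorem}[Merhav]
Let $E$ be IL with at most $s$ states, let the $c$ phrases be distinct, and put
$T=(c+s^2)/(2s^2)$. Then
\begin{equation}
\label{vv}
\sum_{i=1}^c2^{\lambda L_i}\ge\frac{s^2(T^{\lambda+1}-1)}{2^{\lambda+1}-1}.
\end{equation}
\end{theorem}

\noindent
{\it Proof.}
We may assume that $T\ge 1$, as otherwise the right--hand side is negative. Call
the $i$--th phrase {\it cheap} if $2^{L_i}\le T/2$, and {\it expensive}
otherwise. Writing a 1 in front of the output of a cheap phrase turns it,
reversibly, into the binary expansion of a positive integer that is at most
$2^{L_i+1}-1\le T-1$. There are at most $s^2$ pairs of states, and so, by
(\ref{il}), at most $s^2(T-1)$ phrases are cheap. Since $c=s^2(2T-1)$, at least
$s^2T$ phrases are expensive. Therefore,
\[
\sum_{i=1}^c2^{\lambda L_i}\ge s^2T\left(\frac{T}{2}\right)^{\lambda}
=\frac{s^2T^{\lambda+1}}{2^\lambda}
\ge\frac{s^2(T^{\lambda+1}-1)}{2^{\lambda+1}-1},
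\]
because $2^\lambda\le 2^{\lambda+1}-1$. $\Box$

\vspace{0.2cm}
Three comments follow, none of which is needed for the proof above.

\vspace{0.1cm}
\noindent
{\it 1. The median.}
More than half of the phrases are always expensive: for $T\ge1$ we have
$s^2T>c/2$, and for $T<2$ no phrase is cheap. Hence the median code length
exceeds
\[
\log\frac{T}{2}=\log\frac{c+s^2}{4s^2},
\]
the same logarithm that appears in the bound of \cite[Theorem 1]{ZL78} on the
total length. The exponential cost enters only in the last display of the proof.
For any non--negative, non--decreasing function $\phi$ on the real line, the
same count gives $\sum_i\phi(L_i)\ge\frac{c}{2}\,\phi(\log(T/2))$.

\vspace{0.1cm}
\noindent
{\it 2. An incomplete last phrase.}
A footnote in \cite{Merhav16} allows the last phrase to repeat an earlier one.
Inequality (\ref{vv}) remains valid even if this phrase is counted in $c$. The
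case $T<1$ is as before. For $1\le T\le 2$, the right--hand side is at most
$s^2\le c$, and every term on the left is at least 1. For $T>2$, the count of
cheap phrases increases by at most one, so at least $s^2T-1\ge s^2(T-1)$ phrases
are expensive, and
\[
\sum_{i=1}^c2^{\lambda L_i}\ge s^2(T-1)\left(\frac{T}{2}\right)^\lambda
\ge\frac{s^2(T^{\lambda+1}-1)}{2^{\lambda+1}-1}.
\]
The last step is a rearrangement of $h(1/T)\le h(1/2)$, where
$h(v)=(1-v^{\lambda+1})/(1-v)$. The function $h$ increases on $(0,1)$ because it
is the slope of a chord of the convex function $v^{\lambda+1}$.

\vspace{0.1cm}
\noindent
{\it 3. Achievability.}
For completeness, we recall why the bound has the right order
\cite[Theorem 3]{Merhav16}. In the incremental parsing of \cite{ZL78}, each new
phrase is the shortest continuation that is not yet a phrase, except that the
last one may be incomplete. The $i$--th phrase then consists of one of $i$
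strings (the empty string or an earlier phrase), followed by one symbol. LZ78
describes it with $\lceil\log(\alpha i)\rceil\le\log(2\alpha c)$ bits, so for
this algorithm, $\sum_i2^{\lambda L_i}\le(2\alpha)^\lambda c^{\lambda+1}$.

Consider, for this parsing, the normalized CGF of \cite{Merhav16},
\[
\rho_E^\lambda(x^n)=\frac{c}{n\lambda}
\log\left[\frac{1}{c}\sum_{i=1}^c2^{\lambda L_i}\right].
\]
Under an IL encoder with at most $s$ states, at least a third of the phrases are
expensive, even with an incomplete last phrase: all of them if $T<2$, and at
least $s^2(T-1)\ge c/3$ if $T\ge2$. Consequently,
\[
\rho_E^\lambda(x^n)\ge\frac{c\log c}{n}
-\frac{c}{n}\left[\log(4s^2)+\frac{\log 3}{\lambda}\right],\qquad
\rho_{\rm LZ}^\lambda(x^n)\le\frac{c\log c}{n}+\frac{c}{n}\log(2\alpha).
\]
For any positive integer $r$, at most $\alpha^r$ phrases have fewer than $r$
symbols, and at most $n/r$ have $r$ or more. The choice
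$r=\lceil\frac{1}{2}\log_\alpha n\rceil$ shows that both correction terms are
$O(1/\log n)$ when $s$, $\lambda$ and $\alpha$ are fixed.

\section{Extension to Encoders with Side Information}

Suppose that a finite--alphabet sequence $u^n$ is known at both ends, and that
$f$ and $g$ take $u_t$ as an additional argument. The encoder is now called IL
if the label of a segment, together with the side information along it,
determines the source string. Thus (\ref{il}) holds within every family of
segments that share the same side information string. The proofs in Section 2
never used the adjacency of the segments, so they apply to each such family.

In the F--V case, group the blocks by their side information string $v$, and let
$\hat{P}(w,v)$ be the joint empirical distribution of the source blocks and the
side information blocks. Applying (\ref{holder}) in each group, with
$\hat{P}(w|v)$ in place of $\hat{P}(w)$, and averaging with the weights
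$\hat{P}(v)$, we obtain
\begin{equation}
\frac{\ell}{n}\sum_{t=1}^{n/\ell}2^{\lambda B_t}\ge
2^{-\lambda\gamma(s,\ell)}\sum_v
\left(\sum_w\hat{P}(w,v)^{1/(1+\lambda)}\right)^{1+\lambda}.
\end{equation}

In the V--V case, parse $(x^n,u^n)$ jointly into $c$ distinct phrases, as in
\cite{Ziv85}, and group the phrases by their side information strings. If the
$k$--th group has $c_k$ members, then their source strings are distinct, and so
they carry $c_k$ different labels. Applying the proof of Theorem 2 to each group
and adding the results gives
\begin{equation}
\sum_{i=1}^c2^{\lambda L_i}\ge\frac{s^2}{2^{\lambda+1}-1}\sum_k
\left[\left(\frac{c_k+s^2}{2s^2}\right)^{\lambda+1}-1\right].
\end{equation}
These are the bounds (22) and (24) of \cite{Merhav16}.

\section{Summary and Conclusion}

Merhav's V--V converse follows from one fact about IL encoders with at most $s$
states: among $c$ distinct phrases, more than half cost over
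$\log[(c+s^2)/(4s^2)]$ bits each. This fact is proved by a single count, which
does not involve $\lambda$ and which replaces the construction and evaluation of
an extremal length assignment. The same count covers side information. For
fixed--length blocks we kept Campbell's use of H\"older's inequality, and a cut
at one threshold supplied the Kraft bound that it needs.

\end{document}
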